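# Higher-Order Segmentation Versus Exponential Polynomials: A Kronecker Theorem and Two-Sided Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmentation reshapes a long vector into a tensor, which is then modeled by a sum of $P$ rank-1 terms. This model underlies large-scale blind system identification and is known to cover exponential polynomials. We determine how much more it covers when the vector consists of equidistant samples of a continuous function on an interval and complex factors are allowed. The border rank stays bounded under indefinite refinement if and only if the function is a piecewise exponential polynomial with finitely many breakpoints on the grid. We then prove a quantitative version for every tensor order. Consider a polynomial of degree at most $D\ge P$, sufficiently many samples, and a coarsest mode that has the largest size $I$. The best rank-$P$ error then equals $I^{-P}$ times the best error of an exponential polynomial of the same order $P$, up to a factor $(48D\log(2I)/P)^{17P}$. The bounds extend to every continuous function, up to its polynomial approximation error. With binary modes and enough samples, accuracy $\varepsilon$ requires a rank asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for Gaussians, of order $\log(1/\varepsilon)$ for analytic functions with a pole or algebraic branch point, and of order $\log^2(1/\varepsilon)$ for positive noninteger powers.**

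***Index Terms*—Blind system identification, segmentation, canonical polyadic decomposition, exponential polynomial, inverse theorem**

## I. Introduction

Boussé, Debals and De Lathauwer identify large convolutive systems by assuming that each coefficient vector, reshaped into a tensor of order $N$, is close to a sum of a few rank-1 terms [1], [2]. The assumption is meant to provide both compression and uniqueness. They justify it for exponential polynomials by comparison with Hankel matrices, and they apply it to Gaussians, sigmoids, rational functions and the amplitude profile of a neuron along an electrode array.

For Hankel matrices the converse is classical. By Kronecker's theorem, bounded rank forces an exponential polynomial; see [3]. The theory of Adamjan, Arov and Krein gives an approximate version on the half-line [4], which has led to algorithms for exponential sums [5]. A segmented tensor has no repeated entries, however, and each of its rank-1 terms has at least $N+1$ free parameters, where an exponential has two. Do the extra parameters help for continuous profiles? How does the answer depend on the order and on the mode sizes?

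Previous work mainly gives upper bounds. Exponentials have rank one [6]. Polynomials have small hierarchical ranks, although their canonical rank can be larger [7]. Piecewise polynomial approximation gives the error bounds in [2], and canonical approximation with binary modes is studied numerically in [8]. Tensor train ranks are bounded in [9], [10], and [10] shows that good tensor train approximation implies no Besov smoothness. For a fixed rank, a related scaling of singular values occurs in the flat limit of kernel matrices [11]. Finally, [12] uses interleaved unfoldings to derive product structure for translation-invariant or generic matrix product states. We are not aware of an earlier converse theorem, or of matching lower bounds, for the canonical model of a sampled function.

Our first result is a Kronecker theorem for segmentation that assumes only continuity (Theorem 1). The main result, Theorem 2, bounds the rank-$P$ error from both sides by the error of exponential polynomials *of the same order $P$*. It concerns each individual function, and its constants do not depend on $N$. It is informative when the function is very well approximated by polynomials and is sampled densely enough. For entire functions and bounded mode sizes, the two errors then have asymptotically equal logarithms (Corollary 1). Theorems 3 and 4 determine the ranks of standard profiles.

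The rest of this section fixes notation and recalls some tools. Section II treats exact models, Section III approximate models, and Section IV specific profiles. Section V draws conclusions for parameter selection and blind identification.

### A. Notation and definitions

All tensors are complex, so our lower bounds also hold for real decompositions. Logarithms are natural. We write $\|\cdot\|_J$ for the supremum norm on a set $J$, and $\|\cdot\|$ when $J=[0,1]$. For a probability measure $\mu$, $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Differentiation is denoted by $\partial$. Positive constants $c,C$ may change from line to line.

**Definition 1.** A *shape* is a tuple $(I_1,\dots,I_N)$ of integers $I_n\ge2$. Put $Q_n=I_1\cdots I_n$, $Q_0=1$ and $M=Q_N$. The *segmentation* of $f:[0,1]\to\mathbb C$ is the tensor

$$\mathcal G(f)_{i_1\dots i_N}=f\Big(\sum_{n=1}^N \frac{i_n}{Q_n}\Big),\qquad 0\le i_n<I_n .$$

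Mode 1 is the coarsest, which reverses the numbering of [1]. For $N=2$, $I_1$ is the number of segments.

For a set $\Gamma$ of modes, let $T_\Gamma$ be the set of sums $\sum_{n\in\Gamma}i_n/Q_n$. The corresponding *unfolding* of $\mathcal G(f)$ is the matrix $[f(x+y)]$ with $x\in T_\Gamma$ and $y\in T_{\Gamma^c}$.

A tensor has *border rank* at most $P$ if it is a limit of sums of $P$ rank-1 tensors. All its unfoldings then have rank at most $P$.

**Definition 2.** The set $\mathcal E_P$ of *exponential polynomials of order at most $P$* consists of the solutions of the equations $p(\partial)g=0$, with $p$ monic of degree $P$. We compare the errors

$$s_P(f)=\inf_{\operatorname{rank}\mathcal A\le P}\frac{\|\mathcal G(f)-\mathcal A\|_{\mathrm F}}{\sqrt M},\qquad e_P(f)=\inf_{g\in\mathcal E_P}\|f-g\|.$$

Let $\Pi_D$ denote the polynomials of degree at most $D$, and let $a_D(f)=\min_{q\in\Pi_D}\|f-q\|$. For $f\in C^P$ we also use

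$$\tau_P(f)=\frac1{P!}\min\{\|p(\partial)f\|:\ p\text{ monic of degree }P\}.$$

Unlike $s_P$ and $e_P$, the quantity $\tau_P$ is defined by a linear approximation problem.

### B. Classical inequalities

Let $q\in\Pi_D$ and let $J$ be an interval of length $h$. V. A. Markov's inequality [13] implies

$$\|q^{(k)}\|_J\le \frac{(2D^2/h)^k}{k!}\,\|q\|_J. \tag{1}$$

Summing the Taylor series and using $\sum_k x^{2k}/(k!)^2\le e^{2x}$ gives

$$|q(z)|\le e^{3D\sqrt\delta}\,\|q\|_J\qquad\text{if }\operatorname{dist}(z,J)\le\delta h. \tag{2}$$

We use two further facts from potential theory [14].

*Bernstein's theorem.* If $f$ is analytic near $[0,1]$, there are $q_D\in\Pi_D$ with $|f-q_D|\le Ce^{-cD}$ on a fixed complex neighborhood of $[0,1]$. If $f$ is entire, then $a_D(f)^{1/D}\to0$.

*Two-constants theorem.* Let $F$ continue analytically along a finite chain of overlapping discs, with $|F|\le A$ throughout. Suppose $|F|\le\eta\le A$ on a segment in the first disc. Then $|F|\le\eta^\theta A^{1-\theta}$ on given compact subsets of the discs, where $\theta\in(0,1)$ depends only on the geometry.

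## II. Profiles of Bounded Rank

Subsection II-A collects the direct statements, which are essentially known. Subsection II-B proves the converse for exact models.

### A. Exponential polynomials

**Lemma 1.** Let $p$ be monic of degree $P$. Then $\mathcal G(g)$ has border rank at most $P$ in each of the following cases:

1. $p(\partial)g=0$ separately on each interval $[i/I_1,(i+1)/I_1)$.
2. $p(\partial)g=0$ on one interval $[k/Q_n,(k+1)/Q_n)$ with $n\le N$, and $g=0$ elsewhere.

*Proof.* Suppose that $p$ has simple roots $\lambda_1,\dots,\lambda_P$. In the first case, $g(i_1/I_1+t)=\sum_j c_j(i_1)e^{\lambda_jt}$, and $e^{\lambda_jt}$ factors over the digits of $t$. In the second case, both the exponentials and the indicator of the interval factor over the digits. For multiple roots, perturb $p$, keep the initial values of each piece, and pass to the limit. □

In particular, $s_P(f)\le e_P(f)$.

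**Lemma 2.** For $f\in C^P$,

$$e_P(f)\le2^P\tau_P(f),\qquad s_P(f)\le(2/I_1)^P\,\tau_P(f). \tag{3}$$

*Proof.* Let $J$ be an interval of length $h$. A right inverse of $\partial-\lambda$ on $J$ is $u\mapsto\int_{t_0}^te^{\lambda(t-x)}u(x)\,dx$. Take for $t_0$ the left endpoint if $\operatorname{Re}\lambda\le0$, and the right endpoint otherwise. The kernel then has modulus at most one, so a product of $j$ inverses of the same kind has norm at most $h^j/j!$.

Hence, for monic $p$ of degree $P$, the operator $p(\partial)$ has a right inverse of norm at most $h^P/(j!(P-j)!)\le(2h)^P/P!$. Applying it to $p(\partial)f$ and subtracting the result from $f$ gives a function $g$ with

$$p(\partial)g=0,\qquad \|f-g\|_J\le(2h)^P\|p(\partial)f\|/P!.$$

Use this on $[0,1]$ for the first bound. Use it on the $I_1$ intervals of Lemma 1 for the second. □

### B. A Kronecker theorem

Fix any infinite sequence $I_1,I_2,\ldots\ge2$, and write $\mathcal G_N(f)$ for the segmentation of shape $(I_1,\dots,I_N)$.

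**Theorem 1.** For continuous $f$, the following are equivalent.

(a) The border ranks of the tensors $\mathcal G_N(f)$ are bounded.

(b) The ranks of all their unfoldings are bounded.

(c) There are an index $n$ and a monic $p$ such that $p(\partial)f=0$ on each interval $[k/Q_n,(k+1)/Q_n]$.

If the bound in (a) or (b) is $P$, then $p$ can be taken of degree $P$. If $f\in C^{P-1}$, then the bound $P$ holds if and only if $f\in\mathcal E_P$.

*Proof.* Lemma 1 shows that (c) implies (a), and (a) implies (b). Assume (b) with bound $P$, and let $f\ne0$.

Let $\rho\le P$ be the largest rank of any unfolding. Suppose it is attained by $\mathcal G_n(f)$ for $\Gamma\subset\{1,\dots,n\}$. Choose $x_1,\dots,x_\rho\in T_\Gamma$ and $y_1,\dots,y_\rho\in T_{\Gamma^c}$ such that

$$\mathbf F(t)=[f(x_i+y_j+t)]_{i,j},\qquad 0\le t\le h=1/Q_n,$$

is invertible at $t=0$.

Let $u$ and $v$ be finite digit expansions that use disjoint sets of modes beyond $n$. Assign the modes of $u$ to the rows and those of $v$ to the columns. The larger unfolding contains $\mathbf F(0)$ and has rank at most $\rho$. It therefore equals its skeleton decomposition [15]:

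$$f(x+u+y+v)=\sum_{i,j}f(x+u+y_j)\,(\mathbf F(0)^{-1})_{ji}\,f(x_i+y+v) \tag{4}$$

for all $x\in T_\Gamma$ and $y\in T_{\Gamma^c}$. In particular, $\mathbf U(t)=\mathbf F(0)^{-1}\mathbf F(t)$ satisfies

$$\mathbf U(u+v)=\mathbf U(u)\mathbf U(v). \tag{5}$$

Continuity removes the restriction on the digits. For $m>n$ and $i<I_m$, take

$$u=\frac{i}{Q_m},\qquad v=\sum_{k=m+1}^N\frac{I_k-1}{Q_k}=\frac1{Q_m}-\frac1{Q_N},$$

and let $N\to\infty$. Induction on $i$ gives $\mathbf U(i/Q_m)=\mathbf U(1/Q_m)^i$ for $0\le i\le I_m$. The case $i=I_m$ links consecutive levels. Multiplying over the digits gives $\mathbf U(k/Q_m)=\mathbf U(1/Q_m)^k$ whenever $k/Q_m<h$.

By density, (5) holds for all $u,v\ge0$ with $u+v\le h$. For small $\delta$, the matrix $\int_0^\delta\mathbf U$ is invertible and $\int_t^{t+\delta}\mathbf U=\mathbf U(t)\int_0^\delta\mathbf U$. Thus $\mathbf U$ is differentiable, and $\mathbf U(t)=e^{t\mathbf B}$ for a $\rho\times\rho$ matrix $\mathbf B$.

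Equation (4) with $(u,v)=(0,t)$ expresses $f(x+y+t)$ as a fixed linear combination of the functions $f(x_i+y+t)$. With $(u,v)=(t,0)$, it expresses these as fixed combinations of the entries of $\mathbf F(t)$. Both identities extend to $[0,h]$ by continuity. Every point $k/Q_n<1$ has the form $x+y$, so (c) holds with the characteristic polynomial of $\mathbf B$. Multiplication by $z^{P-\rho}$ gives degree $P$.

If $f\in C^{P-1}$, neighboring pieces have the same initial values at their common endpoint, so $f\in\mathcal E_P$. The converse is Lemma 1. □

Continuity cannot be dropped. With binary digits $i_n$, the function $\exp(\sum_n i_n3^{-n})$ has rank one and a dense set of jumps.

Nor is it enough to bound the unfoldings with $\Gamma=\{1,\dots,n\}$, which define the tensor train format. On each dyadic interval, the nowhere differentiable Takagi function is an affine function plus one fixed rescaled copy of itself. These unfoldings therefore have rank at most three.

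## III. Approximation Error of Segmentation

The preceding proof inverts a matrix that may be arbitrarily ill-conditioned, so approximate models need a different argument. Subsection III-A constructs an unfolding whose row set and column set both control polynomials. Subsection III-B extracts a differential equation from it. The main theorem and its sharpness follow in Subsections III-C and III-D.

Throughout the section, $1\le P\le D$, $I\ge2$, and

$$W=4D^2,\qquad d=D/P,\qquad \kappa=48\,d\log(2I).$$

We call a shape *admissible* if

$$M\ge IW^4\qquad\text{and}\qquad I_n\le I\ \text{ whenever }Q_{n-1}<W^3. \tag{6}$$

The second condition always holds for $I=\max_nI_n$.

### A. Choice of the unfolding

Part (a) of the next lemma is a local Remez estimate in the manner of [16]. Part (b) is a version of the grid estimate in [17].

**Lemma 3.** Divide an interval $J$ of length $h$ into $B$ equal cells with left endpoints $t_i$, and let $q\in\Pi_D$.

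(a) For every $B'\ge1$, one of the intervals $J'=[t_i,t_i+h/(BB')]$ satisfies

$$\|q\|_J\le\exp\big(6D\log(4B')/\sqrt B\big)\,\|q\|_{J'}.$$

(b) If $B\ge W$, then $\|q\|_J^2\le\frac{8W}{B}\sum_i|q(t_i)|^2$.

*Proof.* Normalize so that $\|q\|_J=|q(t^*)|=1$.

(a) Take $J'$ in a cell containing $t^*$, and let $t'$ be its midpoint. Put

$$z(w)=t'+\frac{h}{4BB'}\Big(w+\frac1w\Big),\qquad \varphi(\sigma)=\log\max_{|w|=e^\sigma}|q(z(w))|.$$

The function $\varphi$ is even, and it is convex by Hadamard's three-circles theorem. Hence it is nondecreasing for $\sigma\ge0$. Moreover, $\varphi(0)=\log\|q\|_{J'}$.

Let $\sigma=\log(4B')$. We have $t^*=z(w)$ for some $w$ with $1\le|w|\le4B'$, so $\varphi(\sigma)\ge0$. On $|w|=e^{\sigma+1}$ we have $|z(w)-t'|\le3h/B$, so (2) gives $\varphi(\sigma+1)\le6D/\sqrt B$. By convexity,

$$-\varphi(0)\le\varphi(\sigma)-\varphi(0)\le\sigma\big(\varphi(\sigma+1)-\varphi(\sigma)\big)\le6D\sigma/\sqrt B.$$

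(b) By (1), $|q|\ge1/2$ at the points of $J$ within distance $h/W$ of $t^*$. These include at least $\lfloor B/W\rfloor\ge B/(2W)$ of the $t_i$. □

**Lemma 4.** Every admissible shape has a set of modes $\Gamma$ and a number $h\in[1/(I\kappa^4),1]$ with the following property. If $\mu$ and $\nu$ are the uniform probability measures on $T_\Gamma$ and $T_{\Gamma^c}$, then

$$\|u\|_{[0,h]}\le\kappa^{4P}\|u\|_\mu,\qquad \|u\|\le\kappa^{4P}\|u\|_\nu\qquad(u\in\Pi_D). \tag{7}$$

*Proof.* We group consecutive modes into rapidly growing blocks. Let $B_j$ be the product of the mode sizes in block $j$.

- Block 1 is the shortest initial run with $B_1\ge\min(\kappa^4,W)$.
- As long as $B_j<W$, block $j+1$ is the shortest following run with $B_{j+1}\ge\min(B_j^2,W)$.
- If $m$ is the first index with $B_m\ge W$, block $m+1$ consists of all remaining modes.

The block sizes below $W$ at least square at each step, so their product is less than $W^2$. Hence every mode $n$ used in blocks $1,\dots,m$ has $Q_{n-1}<W^3$, and thus $I_n\le I$. By (6), the construction does not run out of modes. Minimality of the runs gives

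$$B_1<I\kappa^4,\qquad B_{j+1}<IB_j^2\quad(j<m),\qquad B_1\cdots B_m<IW^3.$$

In particular, $B_{m+1}\ge W$. Let $\Gamma$ be the union of the even-numbered blocks, and let $h=1/B_1$.

For $\nu$, start with $J=[0,1]$ and $j=1$. For $\mu$, start with $J=[0,h]$ and $j=2$. While $j<m$, apply Lemma 3(a) with $(B,B')=(B_j,B_{j+1})$, replace $J$ by $J'$, and increase $j$ by two. Each step fixes the digits of block $j$ and sets those of block $j+1$ to zero.

When $j\in\{m,m+1\}$, apply Lemma 3(b) with $B=B_j$. The resulting grid lies in the support of the measure and has mass at least $1/(B_1\cdots B_{m-1})\ge W^{-2}$. Both inequalities in (7) therefore hold with the constant

$$\sqrt{8W}\,W\exp\Big(6D\sum_{j<m}\frac{\log(4B_{j+1})}{\sqrt{B_j}}\Big).$$

Since $\log B\le\frac32B^{1/4}$, we have

$$\log(4B_{j+1})\le\log(4I)+2\log B_j\le4\log(2I)\,B_j^{1/4}.$$

Also $\sum_{j<m}B_j^{-1/4}\le\kappa^{-1}+\kappa^{-2}+\dots\le2/\kappa$. The exponent is thus at most $48D\log(2I)/\kappa=P$, and the constant is at most $24D^3e^P$. Finally, $D\le(2d)^P\le\kappa^P$ and $24e\le\kappa$. □

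### B. From low rank to a differential equation

We now construct an annihilating polynomial, as in Prony's method. Its leading coefficient may be tiny, so a second step is needed to make it monic.

**Lemma 5.** Let $\mu,\nu$ be probability measures on $[0,1]$ that satisfy (7) for some $h\in(0,1]$. Let $q\in\Pi_D$, and suppose that

$$\Big\|q(x+y)-\sum_{k=1}^P\phi_k(x)\psi_k(y)\Big\|_{\mu\times\nu}\le\varepsilon.$$

Then some monic $p$ of degree $P$, with all roots of modulus at most $\Lambda=D^2/P$, satisfies

$$\|p(\partial)q\|/P!\le(\kappa^{12}/h)^P\varepsilon.$$

*Proof.* For $\mathbf c\in\mathbb C^{P+1}$, put $p_{\mathbf c}(z)=\sum_{j=0}^Pc_j(z/P)^j$. By (7), $\|\cdot\|_\mu$ is a norm on $\Pi_D$. There is thus a unique $w_{\mathbf c}\in\Pi_D$, linear in $\mathbf c$, with

$$(p_{\mathbf c}(\partial)u)(0)=\int uw_{\mathbf c}\,d\mu\qquad(u\in\Pi_D).$$

The $P$ equations $\int\phi_kw_{\mathbf c}\,d\mu=0$ have a solution with $\max_j|c_j|=1$. For this solution, (1) and (7) give

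$$\|w_{\mathbf c}\|_\mu\le\kappa^{4P}\sum_{j=0}^P\Big(\frac{2d^2}{h}\Big)^j\frac{P^j}{j!}\le\kappa^{4P}\Big(\frac{2ed^2}{h}\Big)^P.$$

We have $(p_{\mathbf c}(\partial)q)(y)=\int q(x+y)w_{\mathbf c}(x)\,d\mu(x)$, and the rank-$P$ approximation contributes nothing to this integral. The Cauchy–Schwarz inequality gives $\|p_{\mathbf c}(\partial)q\|_\nu\le\|w_{\mathbf c}\|_\mu\varepsilon$. By (7) again,

$$\|p_{\mathbf c}(\partial)q\|\le\kappa^{8P}(2ed^2/h)^P\varepsilon. \tag{8}$$

Factor $p_{\mathbf c}=\gamma p_1p_2$. Here $p_1$ is monic of degree $j$ and contains the roots of modulus at most $\Lambda$, while $p_2(z)=\prod(1-z/\lambda)$ contains the other roots. By Cauchy's estimate, $|p_{\mathbf c}|\ge1$ somewhere on $|z|=P$. Since $P\le\Lambda$, this gives $|\gamma|^{-1}\le2^P\Lambda^j$.

The $k$th Taylor coefficient of $1/p_2$ has modulus at most $\binom{P+k-1}{k}\Lambda^{-k}\le2^{P+k}\Lambda^{-k}$. On $\Pi_D$ with the norm $\|\cdot\|$, inequality (1) therefore yields

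$$\|p_2(\partial)^{-1}\|\le2^P\sum_k\frac{(4D^2/\Lambda)^k}{k!}=2^Pe^{4P},\qquad \|\partial^{P-j}\|\le(2\Lambda)^{P-j}e^P.$$

Take $p=z^{P-j}p_1$. Then

$$\|p(\partial)q\|\le(8e^5\Lambda)^P\|p_{\mathbf c}(\partial)q\|.$$

Combine this with (8), $\Lambda^P/P!\le(ed^2)^P$ and $16e^7d^4\le\kappa^4$. □

### C. Two-sided bounds

**Theorem 2.** Let $1\le P\le D$, let the shape satisfy (6), and put $\kappa=48D\log(2I)/P$. Every continuous $f$ satisfies

$$e_P(f)\le(\kappa^{17}I)^P\big(s_P(f)+a_D(f)\big), \tag{9}$$

$$s_P(f)\le(\kappa^{17}/I_1)^P\big(e_P(f)+a_D(f)\big)+a_D(f). \tag{10}$$

In particular, if $I=I_1$, then every $q\in\Pi_D$ satisfies

$$\kappa^{-17P}\,\frac{e_P(q)}{I^P}\ \le\ s_P(q)\ \le\ \kappa^{17P}\,\frac{e_P(q)}{I^P}. \tag{11}$$

*Proof.* Let $q\in\Pi_D$. Unfold any rank-$P$ approximation of $\mathcal G(q)$ as in Lemma 4 and apply Lemma 5. This gives

$$\tau_P(q)\le(\kappa^{16}I)^Ps_P(q). \tag{12}$$

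Next put $h=1/(10d^2)\ge\kappa^{-4}$, and let $\mu$ and $\nu$ be uniform on $[0,h]$ and $[0,1-h]$. By (2), $\|u\|\le e^P\|u\|_{[0,1-h]}$ for $u\in\Pi_D$. Together with Lemma 3(b) for $B\to\infty$, this shows that (7) holds.

The translates of any $g\in\mathcal E_P$ span a space of dimension at most $P$, so $g(x+y)$ is a sum of $P$ products. Lemma 5 now gives

$$\tau_P(q)\le\kappa^{16P}e_P(q). \tag{13}$$

Combining (12) and (13) with (3), we obtain

$$e_P(q)\le(2\kappa^{16}I)^Ps_P(q),\qquad s_P(q)\le(2\kappa^{16}/I_1)^Pe_P(q).$$

Take for $q$ the best polynomial approximation of $f$. Replacing $q$ by $f$ changes $s_P$ and $e_P$ by at most $a_D(f)$, and (9) and (10) follow. □

Neither $N$ nor the sizes of the finer modes appear in (11). Up to the stated factor, the only gain over exponential polynomials is the freedom to choose new coefficients on each of the $I_1$ coarsest segments. The proof also shows that the single linear quantity $\tau_P(q)$ governs both nonconvex problems.

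**Corollary 1.** Let $f$ be entire and not an exponential polynomial, and put $H_P=\log(1/e_P(f))$. Consider shapes with mode sizes at most a fixed $I$ and with $M\ge H_P^9$. Uniformly over these shapes,

$$\frac{\log s_P(f)}{\log e_P(f)}\to1\qquad(P\to\infty).$$

*Proof.* If $e_P(f)=0$, every segmentation has border rank at most $P$, which contradicts Theorem 1. So $H_P$ is finite. Since $e_P(f)\le a_{P-1}(f)$, Bernstein's theorem gives $H_P/P\to\infty$.

Take $D=\lceil H_P\rceil$. For large $P$ the shape is admissible and $a_D(f)\le e^{-2H_P}$. Moreover, $P\log(\kappa^{17}I)=o(H_P)$. Thus (9) gives $s_P(f)\ge e^{-(1+o(1))H_P}$, while $s_P(f)\le e_P(f)$. □

### D. Sharpness

The factor $I^P$ in (9) is matched by (10). A power of $(D/P)^P$ is also necessary.

**Proposition 1.** Let $I_1=2$, $2\le P\le D$ and $f(t)=\max(t-\frac12,0)^{P-1}$. Then, with an absolute constant $c$,

$$s_P(f)=0,\qquad a_D(f)\le(P/D)^{P-1},\qquad e_P(f)\ge c^P.$$

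Hence the factor in (9) cannot be smaller than $c^P(D/P)^{P-1}$, even for binary modes.

*Proof.* The first claim is Lemma 1. The second follows from Jackson's inequality [18],

$$a_D(f)\le\frac{(\pi/4)^k\|f^{(k)}\|_{L^\infty}}{(D+1)D\cdots(D-k+2)},$$

with $k=P-1$.

For the third claim, let $g\in\mathcal E_P$. Some nonzero $\phi\in\Pi_P$ satisfies $\int_0^{1/2}g(x+y)\phi(x)\,dx=0$ for all $y$. On $J=[0,\frac12]$, put $v(y)=\int_0^{1/2}f(x+y)\phi(x)\,dx$. Then $\|v\|_J\le\|f-g\|\,\|\phi\|_J$.

On the other hand, $v\in\Pi_{2P}$ and $v^{(P)}(y)=(P-1)!\,\phi(\frac12-y)$. By (1),

$$\|v\|_J\ge\frac{P!\,(P-1)!}{(16P^2)^P}\|\phi\|_J\ge c^P\|\phi\|_J.\qquad\square$$

The same function shows that $C^{P-1}$ cannot be replaced by $C^{P-2}$ in Theorem 1.

## IV. Ranks of Standard Profiles

Let $P(\varepsilon)$ be the least $P\ge1$ with $s_P(f)\le\varepsilon$, and put $H=\log(1/\varepsilon)$. From now on, constants may depend on $f$ but not on the shape, and $\varepsilon$ is sufficiently small in terms of $f$. Subsection IV-A treats analytic profiles. Subsection IV-B treats an endpoint singularity, for which Theorem 2 is too weak.

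### A. Analytic profiles

We say that $f$ has a *power singularity* if its continuation along some path has, near a point $z_0$, the form

$$(z-z_0)^\alpha u(z)+v(z).$$

Here $u$ and $v$ are analytic at $z_0$, $u(z_0)\ne0$, and $\alpha\in\mathbb R\setminus\{0,1,2,\dots\}$. This covers nonpolynomial rational functions, the hyperbolic tangent, and the inverse-distance profile used for spike sorting in [1].

**Lemma 6.** If $f$ is analytic near $[0,1]$ and has a power singularity, then $\tau_P(f)\ge c^P$ for all $P\ge1$.

*Proof.* For monic $p$, we can write $p(\partial)f/P!=\sum_{j\le P}c_jf^{(j)}/j!$ with $c_P=1$. After dividing by $\max_j|c_j|\ge1$, it suffices to prove $\|F\|\ge c^P$ for every such sum $F$ with $\max_j|c_j|=1$.

Fix a chain of discs that leads from $[0,1]$ to a small circle about $z_0$ and then twice around it. Cauchy's estimates give $|F|\le C^P$ along the chain. By the two-constants theorem, $|F|\le C^P\|F\|^\theta$ on both turns.

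If $\alpha$ is a negative integer, absorb $v$ into $u$. Otherwise, subtract the two branches, which removes $v$ and multiplies the singular part by $e^{2\pi i\alpha}-1\ne0$. In either case, the single-valued function

$$(z-z_0)^{-\alpha}\sum_j\frac{c_j}{j!}\,\partial^j\big[(z-z_0)^\alpha u(z)\big]$$

is bounded by $C^P\|F\|^\theta$ on the circle.

Write $u=\sum_m u_m(z-z_0)^m$. For $0\le k\le P$, the Laurent coefficient of $(z-z_0)^{-k}$ equals

$$\binom\alpha k\sum_{m=0}^{P-k}c_{k+m}u_m\prod_{i=1}^m\frac{\alpha+i}{k+i}. \tag{14}$$

The factor multiplying $c_{k+m}$ in the sum has modulus at most $|u_0|A^m$, for some $A\ge1$ independent of $k$.

Choose $k$ to maximize $|c_k|(3A)^k$. Then $|c_k|\ge(3A)^{-P}$, and the terms with $m\ge1$ total at most $|c_ku_0|/2$ in modulus. Also $|\binom\alpha k|\ge c^k$, because the numbers $|\alpha-i|/(i+1)$ are bounded away from zero. So (14) has modulus at least $c^P$. By Cauchy's estimate it has modulus at most $C^P\|F\|^\theta$, and the claim follows. □

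**Theorem 3.** Let $f$ be analytic near $[0,1]$, let $I=\max_nI_n$, and assume $M\ge IH^9$.

(a) We have $P(\varepsilon)\le CH$. If $\log I_1>C$, then also $P(\varepsilon)\le1+H/(\log I_1-C)$.

(b) If $f$ has a power singularity, then

$$P(\varepsilon)\ge\frac{H}{\log I+34\log\log(2I)+C}.$$

Hence $P(\varepsilon)=\Theta(H/\log I)$ if $I=I_1\le1/\varepsilon$. If in addition $I\to\infty$ and $\log I=o(H)$, then $P(\varepsilon)\sim H/\log I$.

(c) If $f(t)=\exp(-(t-t_0)^2/(2\sigma^2))$ and $I$ is bounded, then $P(\varepsilon)\sim H/\log H$.

*Proof.* (a) These bounds are of the type given in [2]. The first follows from Bernstein's theorem. The second follows from (3) and $\tau_P(f)\le\|f^{(P)}\|/P!\le C^P$.

For the lower bounds, put $P=P(\varepsilon)$. Choose $D\ge P$ with $D=O(H)$, and $q\in\Pi_D$ with $|f-q|\le\varepsilon$ within a fixed distance $r\le1$ of $[0,1]$. The shape is admissible, and $s_P(q)<3\varepsilon$. Let $p$ be the polynomial given by Lemmas 4 and 5. The bound on its roots and Cauchy's estimates give

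$$\|p(\partial)(f-q)\|/P!\le(\Lambda+P/r)^P\varepsilon/P!\le(2ed^2/r)^P\varepsilon.$$

Therefore

$$\tau_P(f)\le(C\kappa^{16}I)^Pe^{-H},\qquad \kappa\le C(H/P)\log(2I). \tag{15}$$

(b) Put $x=H/P$. Lemma 6 and (15) give

$$x\le\log I+16\log x+16\log\log(2I)+C.$$

Since $16\log x\le x/2+C$, we first obtain $x\le C\log(2I)$. Substituting this on the right proves the lower bound. The remaining claims follow from (a).

(c) As $p$ runs through the monic polynomials of degree $P$, the quotient $p(\partial)f/f$ runs through all polynomials of degree $P$ with leading coefficient $(-\sigma^{-2})^P$. The least norm of a monic polynomial of degree $P$ on $[0,1]$ is $2\cdot4^{-P}$. Hence

$$c^P/P!\le\tau_P(f)\le C^P/P!.$$

By (3), $s_P(f)\le(C/P)^P$, which gives the upper bound. By (15), $x\le\log P+16\log x+C$. As $P\le CH$, this gives $x\le(1+o(1))\log H$. □

### B. Endpoint singularities

A singularity on the interval makes every scale contribute to the rank. The result is the root-exponential rate familiar from exponential sums [5].

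**Theorem 4.** Let $f(t)=t^\alpha$ with noninteger $\alpha>0$. For the shape $(2,\dots,2)$ with $M\ge1/\varepsilon$, we have $P(\varepsilon)=\Theta(H^2)$.

*Proof.* For the upper bound, approximate $f$ by a polynomial of degree $O(H)$ on each of the first $O(H)$ intervals $[2^{-j},2^{1-j})$, and by zero elsewhere. Then apply Lemma 1 to each piece.

For the lower bound, let

$$Z_\ell=\Big\{\sum_{k=1}^\ell\omega_k4^{-k}:\ \omega_k\in\{0,1\}\Big\}\subset[0,\tfrac13].$$

Given $z\in Z_\ell$, exactly $2^{\ell-k}$ points first differ from $z$ in position $k$, and they lie at distance at least $\frac23 4^{-k}$. Hence

$$\prod_{z'\ne z}|z-z'|\ge24^{-2^\ell}. \tag{16}$$

Let $A$ be a large power of two, to be fixed below. The constants $C$ and $\theta$ will not depend on $A$. Let $m=2^\ell$ be the largest power of two with $8Am\le H$, and put $m'=Am=2^{\ell'}$. For $1\le j\le m$, define

$$X_j=4^{-j}(1+Z_\ell/16),\qquad Y_j=2\cdot4^{-j}(1+Z_{\ell'}/16).$$

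The $m^2$ points of $\bigcup_jX_j$ use only even binary positions, and the points of $Y_j$ use only odd ones. All positions are at most $n=2(m+2+\ell')$. For small $\varepsilon$ we have $n\le3m\le N$.

Suppose that a tensor of rank $P<m^2$ has normalized error at most $2\varepsilon$. By averaging, we can fix the digits beyond $n$ so that the remaining slice also has normalized error at most $2\varepsilon$. These digits contribute an offset $t_0<2^{-n}$, and each entry of the slice has error at most $2^{1+n/2}\varepsilon$.

In the even-odd unfolding of the approximating slice, the $m^2$ rows indexed by $\bigcup_jX_j$ are linearly dependent. So there are coefficients with $\max_x|c_x|=1$ such that

$$\Big|\sum_xc_x(x+y+t_0)^\alpha\Big|\le C^m\varepsilon\qquad\Big(y\in\bigcup_jY_j\Big).$$

Choose $j$ such that $X_j$ carries a coefficient of modulus one, and put

$$\Psi(w)=\sum_xc_x(w+4^jx)^\alpha.$$

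Every branch of $\Psi$ is bounded by $C^m$ for $|w|\le3$. At the $m'$ nodes $4^j(Y_j+t_0)\subset[2,2.1]$, we have $|\Psi|\le C^m\varepsilon$.

Interpolate $\Psi$ at these nodes. Bound the Lagrange polynomials by (16), and use Hermite's remainder formula on $|w-2|=1$. Since $\varepsilon\le e^{-8m'}$, we obtain

$$|\Psi(w)|\le C^m\big(400^{m'}\varepsilon+4^{-m'}\big)\le 2C^m4^{-m'}\qquad(|w-2|\le0.1).$$

The branch points belonging to $X_j$ lie within $1/48$ of $-1$. All others lie in $[-0.26,0]\cup(-\infty,-4]$. Continue $\Psi$ along a fixed chain of discs through the upper half-plane and twice around $|w+1|=1/2$. The two-constants theorem bounds both branches on this circle by $C^m4^{-\theta m'}$.

Index the coefficients of $X_j$ by $z\in Z_\ell$. The difference of the two branches is $e^{2\pi i\alpha}-1$ times

$$\sum_{z}c_z(w+1+z/16)^\alpha=\sum_{k\ge0}\binom\alpha k16^{-k}(w+1)^{\alpha-k}\sum_zc_zz^k.$$

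Cauchy's estimate gives $|\sum_zc_zz^k|\le C^m4^{-\theta m'}$ for $k<m$. By (16), the coefficients of each Lagrange polynomial of $Z_\ell$ have absolute sum at most $48^m$. Hence

$$1=\max_z|c_z|\le C^m4^{-\theta Am}.$$

This is false once $A$ is large enough. Thus $P(\varepsilon)\ge m^2\ge(H/(16A))^2$. □

## V. Applications

### A. Parameter selection

It is observed in [1, Sec. IV-D] that many short segments give better accuracy than a few long ones. For $N=2$, $I_1\ge W^3$ and $I_2\ge W^4$, the choice $I=I_1$ is admissible whichever mode is larger. By (11), the error for $q\in\Pi_D$ then scales as $I_1^{-P}$, up to the stated factor, regardless of the segment length.

We can also optimize over all orders and shapes. A rank-$P$ model has $P(\sum_nI_n-N+1)$ parameters, which is within a factor two of $P\sum_nI_n$.

**Corollary 2.** Let $f$ be analytic near $[0,1]$ with a power singularity. Let $M$ be a power of two with $H^{11}\le M\le e^{1/\varepsilon}$. The least number of parameters that attains accuracy $\varepsilon$, over all shapes, is

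$$\Theta\Big(\frac{H\log M}{\log\log M}\Big).$$

The shape $(2,\dots,2)$ needs $\Theta(H\log M)$ parameters.

*Proof.* For the upper bound, take $I_1\in[\log M,2\log M)$ and all other modes binary, and apply Theorem 3(a).

For the lower bound, put $I=\max_nI_n$. If $M<IH^9$, one factor vector already has more than $M/H^9\ge H\log M$ entries. Otherwise, Theorem 3(b) gives at least $cH\max(I,\log M)/\log I$ parameters, and this is at least $cH\log M/\log\log M$. The last claim is Theorem 3 with $I=2$. □

### B. Blind system identification

The noiseless data in [1] have the form $\mathbf X=\mathbf G\mathbf S^{\mathrm T}$. For $R$ inputs and system order $L$, the matrix $\mathbf G$ has $R'=R(L+1)$ columns. Suppose that these are samples of linearly independent profiles, and let $V$ be their span.

**Corollary 3.** Let $V\subset C^\infty[0,1]$, and let $\mathbf S$ have full column rank. Fix a sequence of mode sizes and ranks $P_1,\dots,P_{R'}$. For all large $N$, sampling gives a bijection between the following objects:

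- bases $g_1,\dots,g_{R'}$ of $V$ with $g_r\in\mathcal E_{P_r}$;
- factorizations $\mathbf X=\tilde{\mathbf G}\tilde{\mathbf S}^{\mathrm T}$ with $R'$ columns, in which the $r$th column of $\tilde{\mathbf G}$ has border rank at most $P_r$ after segmentation.

*Proof.* The sets $\{g\in V:\mathcal G_N(g)\text{ has border rank at most }P\}$ are algebraic. They decrease with $N$, because $\mathcal G_N(g)$ is a slice of $\mathcal G_{N+1}(g)$. By Hilbert's basis theorem they stabilize, and by Theorem 1 their limit is $V\cap\mathcal E_P$.

For large $N$, sampling is injective on $V$, so $\mathbf X$ has rank $R'$. Its factorizations with $R'$ columns then correspond to the bases of $V$. □

For smooth profiles on a sufficiently fine array, exact identification by border rank is thus the separation of exponential polynomials, the problem treated with Hankel matrices in [19].

For approximate models, Theorem 3 shows that compressibility should not be read as identifiability. Suppose that the true profiles are analytic near $[0,1]$ and have power singularities. Let $I=I_1\to\infty$ with $\log I=o(H)$ and $M\ge IH^9$. Each true profile then needs rank $(1+o(1))H/\log I$, and every fixed mixture of them needs no more than that. This includes the mixtures of inputs that the block-Toeplitz structure leaves undetermined [1, Sec. III-E]. Any advantage in rank of the true system lies in lower-order terms.

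## VI. Conclusion

For continuous functions on an interval, segmentations of bounded border rank describe exactly the piecewise exponential polynomials with finitely many grid breakpoints. For densely sampled functions with very accurate polynomial approximations, the rank-$P$ error is determined, up to an explicit factor, by the error of exponential polynomials of order $P$ and the size of the coarsest mode, provided that this mode is the largest. We obtained matching upper and lower rank bounds for Gaussians, analytic profiles with power singularities, and noninteger powers.

The exponent 17 has not been optimized. The exact constants for binary modes in Theorems 3(b) and 4 remain open, as does an analogue of Theorem 2 for functions of several variables.
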